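# A Sharp Fast-Mixing Condition for Planar Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling on a Markov random field (MRF) mixes quickly when a norm of its dependency matrix is below one, and parameters can be projected onto such a norm ball. In practice the ball is too small, and larger radii are used without a guarantee. This paper asks how large the radius may be when the graph is planar. We assign an angle to each edge and prove that univariate Gibbs sampling mixes in polynomial time whenever interactions are bounded and the matrix of angles has spectral norm bounded below $\pi/2$. The constant is optimal, and degrees, alphabets and univariate terms are unrestricted. On grids, the exact fast-mixing radius of Liu and Domke's ball is then $2\ln(1+\sqrt2)\approx1.763$, in both the spectral norm and the $\infty$-norm. The condition does not imply uniqueness or spectral independence. The proof instead uses a separator theorem that turns decay between pairs of variables into polynomial mixing on any planar graph.

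## 1 Introduction

Inference by Gibbs sampling is reliable only if the chain converges within the available time. The standard guarantee asks that a norm of the dependency matrix be less than one [7, 10]. Liu and Domke [17], extending [5], bound this matrix for general pairwise MRFs and project parameters onto the ball where a norm of the bound is at most $c$.

Their theory covers $c<1$. Their experiments, many of them on grids, use $c=2.5$, and they suggest that the better results reflect slack in the bound. On arbitrary graphs there is no slack, since the Ising model with couplings $c/n$ on the complete graph is exponentially slow for every $c>1$ [14]. Any slack must therefore come from the graph. This paper asks how much of it there is on grids, and on planar graphs in general.

Earlier results that go past the norm condition do not answer this. Mossel and Sly [19] reach the tree threshold, and Ding, Song and Sun [4] reach the critical point of $\mathbb Z^d$. Both treat attractive binary models with a bound on each separate edge, whereas a norm ball allows some edges to be much stronger than others. Lis [15, 16] proves decay of correlations for inhomogeneous planar ferromagnets in zero field, and [21] bounds planar critical temperatures in terms of the degree. These are equilibrium results. For dynamics on planar graphs of large degree, Hayes [10] and recently Guo and Zhang [8] use matrix-norm criteria that are valid on all graphs. Chen [3] shows that strong spatial mixing implies near-linear mixing on planar graphs of bounded degree.

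There are two main contributions. The first is a planar fast-mixing condition with an optimal constant, which gives the exact radius on grids (Section 4). The second is a general theorem that decay between *pairs* of variables gives polynomial mixing on planar graphs (Section 5). Something of this kind is needed because the usual routes to rapid mixing are unavailable. Our condition admits models without spatial mixing, and models whose correlation matrix has norm $n^{\Omega(1)}$.

## 2 Notation

Let $G=(V,\mathcal E)$ be a simple graph with $n\ge2$ vertices. Variable $i$ takes values in a finite set of any size, and

$$p(x)\propto\exp\Big(\sum_{i\in V}\theta^i(x_i)+\sum_{ij\in\mathcal E}\theta^{ij}(x_i,x_j)\Big),$$

with finite potentials. A *conditional of $p$ on $U$* is obtained by fixing the variables outside $U$. It is an MRF on the induced graph $G[U]$ with the same edge potentials. Distance in a graph $H$ is written $d_H$, and $\operatorname{range}f=\max f-\min f$.

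**Definition 1.** The **strength** of a function of two arguments is

$$\operatorname{str}F=\tfrac14\max_{a,a',b,b'}\big[F(a,b)-F(a,b')-F(a',b)+F(a',b')\big].$$

Set $J_{ij}=\operatorname{str}\theta^{ij}$ on edges and $J_{ij}=0$ elsewhere. The **angle matrix** is $\Phi_{ij}=\varphi(J_{ij})$, where $\varphi(t)=\arctan(\tanh t)$.

Both matrices are symmetric and nonnegative. An Ising interaction $\beta x_ix_j$ has strength $|\beta|$. Since $\varphi'(t)=1/\cosh 2t$, the function $\varphi$ is increasing and concave on $[0,\infty)$, and $\varphi(t)\le t$.

For a subgraph $H$, the *ferromagnet on $H$* is the distribution proportional to $\exp(\sum_{ij\in H}J_{ij}\sigma_i\sigma_j)$ on spins $\sigma_i=\pm1$. Its correlations are $C^H_{uv}=\mathbb E\,\sigma_u\sigma_v$.

Finally, $\operatorname{Var}_Uf=\mathbb E\operatorname{Var}(f\mid X_{V\setminus U})$. We define $\operatorname{Ent}_U$ in the same way from $\operatorname{Ent}f=\mathbb Ef\ln f-\mathbb Ef\ln\mathbb Ef$.

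## 3 Background Theory

This section collects the known results used below. Each step of Gibbs sampling updates one uniformly random variable.

**Definition 2.** The **mixing time** $\tau(\epsilon)$ is the first $t$ such that, from every starting state, the law after $t$ steps is within total variation distance $\epsilon$ of $p$. We take $0<\epsilon\le1/2$.

The dependency $R_{ij}$ is the largest change, in total variation, that altering $x_j$ alone can cause in $p(X_i\mid x_{-i})$. The appendix of [17] shows that

$$R_{ij}\le\tanh J_{ij}\le J_{ij}\le \bar R_{ij}:=\tfrac12\max_{b,b'}\|\theta^{ij}_{\cdot b}-\theta^{ij}_{\cdot b'}\|_\infty .$$

The projection in [17] is onto $\{\theta:\|\bar R(\theta)\|\le c\}$, and is justified by the following result.

**Theorem 3** ([7, 10]). *If $\|R\|<1$ in the spectral norm or the $\infty$-norm, then $\tau(\epsilon)\le\lceil\frac{n}{1-\|R\|}\ln\frac n\epsilon\rceil$.*

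We use two results about graphs in the plane, besides Koebe's circle packing theorem [13].

**Theorem 4** (Kac–Ward formula and Lis's bound [12, 15, 16]). *Draw a finite graph with straight edges, which may cross, and no three vertices collinear. Let*

$$Z(x)=\sum_\omega(-1)^{\operatorname{cr}(\omega)}\prod_{e\in\omega}x_e,$$

*where $\omega$ ranges over edge sets with all degrees even and $\operatorname{cr}(\omega)$ counts crossing pairs. Suppose $\alpha_{ij}\ge0$ and $\sum_j\alpha_{ij}<\pi/2$ for each $i$. Then $Z(x)\ne0$ for all complex $x$ with $|x_{ij}|^2\le\tan\alpha_{ij}\tan\alpha_{ji}$.*

Indeed, $Z^2=\det(I-\Lambda)$ for the Kac–Ward transition matrix $\Lambda$, and the angle condition gives $\|\Lambda\|_2<1$; see [16, Eqs. (3.4) and (3.7)]. Complex phases only multiply $\Lambda$ by diagonal unitary matrices.

**Theorem 5** ([11]). *The vertices of a planar graph $H$ can be ordered so that the following holds. Let $H_k$ be the subgraph induced by $\{v:v\ge k\}$. For every $v$ and $r\ge0$, at most $w_r=\binom{r+2}2(2r+1)$ vertices $k\le v$ satisfy $d_{H_k}(k,v)\le r$.*

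This is the bound on weak colouring numbers. The ordering in [11] comes from a decomposition into isometric paths and does not depend on $r$.

## 4 Fast Mixing for Planar Markov Random Fields

Fix $0<\delta\le1/2$ and $0<J_{\max}<\infty$. Call an MRF **admissible** if its graph is planar, every $J_{ij}\le J_{\max}$, and

$$\|\Phi\|_2\le\frac\pi2-\delta .$$

Every conditional of an admissible MRF is admissible. The bound $J_{\max}$ cannot be dropped, since one very strong edge traps the sampler while having angle less than $\pi/4$.

**Theorem 6.** *There is $K=K(\delta,J_{\max})$ such that every admissible MRF has*

$$\tau(\epsilon)\le n^K\ln(1/\epsilon).$$

*If $G$ is a subgraph of the grid $\mathbb Z^2$, then $\tau(\epsilon)\le Kn\ln(n/\epsilon)$.*

The proof occupies Sections 5 and 6, with the more routine parts left to the Appendix. We first give the consequence for projection. For $\Delta\ge3$, let

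$$c_\Delta=\Delta\operatorname{artanh}\tan\frac{\pi}{2\Delta},\qquad c_\infty=\frac\pi2 .$$

**Corollary 7.** *Let $G$ be planar with maximum degree at most $\Delta\in\{3,4,\dots,\infty\}$. If $\|\bar R\|\le c<c_\Delta$ in the spectral norm or the $\infty$-norm, then the bounds of Theorem 6 hold with $K=K(c,\Delta)$.*

*Proof.* In either case $\|J\|_2\le c$, so we may take $J_{\max}=c$. For $\Delta=\infty$, use $\Phi\le J$. Otherwise put $t=c/\Delta$ and let $M$ be the adjacency matrix. Concavity gives $\Phi\le(\varphi(t)-t\varphi'(t))M+\varphi'(t)J$ entrywise, with nonnegative coefficients. Hence $\|\Phi\|_2\le\Delta\varphi(c/\Delta)<\pi/2$. ∎

| Graphs | Polynomial mixing for all $c$ below |
|---|---|
| Arbitrary [17] | $1$ |
| Planar | $\pi/2\approx1.571$ |
| Planar, degree at most 6 | $\frac32\ln3\approx1.648$ |
| Planar, degree at most 4 (including grids) | $2\ln(1+\sqrt2)\approx1.763$ |
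| Planar, degree at most 3 | $\frac32\ln(2+\sqrt3)\approx1.975$ |

Neither the constant in Theorem 6 nor the polynomial form of its first bound can be improved.

**Theorem 8.**

1. *For every $a>\pi/2$ and $c>c_4$, there are Ising models on $N\times N$ grids with $\|\Phi\|\le a$ and $\|\bar R\|\le c$ in both norms, and with $\tau(1/4)\ge e^{\Omega(N)}$.*
2. *For some $\delta,J_{\max},\zeta>0$, there are arbitrarily large admissible Ising models of maximum degree five with $\tau(1/4)\ge n^{1+\zeta}$.*

This is proved in the Appendix. Thus $c_4$ is the exact radius on grids. Below it every model in the ball mixes in $O(n\log n)$ steps. Above it, and in particular at $c=2.5$, some models need $e^{\Omega(\sqrt n)}$ steps.

## 5 From Pairwise Decay to Mixing

Admissibility does not make the influence of a large boundary small. On the 4-regular tree with $\tanh J_{ij}=0.4$, the angles at a vertex sum to less than $1.53$, but $3\cdot0.4>1$ and the Gibbs measure is not unique. The influence of each boundary variable decays exponentially, but there are too many of them. We deal with this by choosing boundaries on which only polynomially many variables matter at each distance.

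### 5.1 A Separator for All Distances at Once

Given $A,B\subseteq V$, a *link* is a path from $A\setminus B$ to $B\setminus A$ whose interior vertices lie outside $A\cup B$.

**Theorem 9.** *Every planar graph with $n\ge11$ vertices has vertex sets $A,B$ with $|A|,|B|\ge n/10$ and $|A\cap B|\le48$ such that, for every $r\ge1$, at most $12(23r)^4$ vertices are endpoints of links of length at most $r$.*

The annulus in the proof is chosen as in Har-Peled's proof of the planar separator theorem [9]. The additional idea is to let each side reach further into the annulus for larger discs.

*Proof.* By Koebe's theorem, represent the vertices by closed discs with disjoint interiors, so that adjacent vertices have touching discs. Take a smallest closed disc containing $\lceil n/10\rceil\ge2$ centres, and normalize it to be $\{|z|\le1\}$. Any disc of smaller radius contains fewer than $n/10$ centres. The disc $\{|z|\le2\}$ is covered by nine squares of side $4/3$, each of circumradius less than one. So more than $n/10$ centres lie outside it.

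Map the disc of $v$ by $z\mapsto|z|-1$, clipped to $[0,1]$. The image is an interval $I_v=[l_v,l_v+\rho_v]$, and adjacent vertices have intersecting intervals. If $\rho_v>0$, the radii $1+I_v$ are attained on a radial segment contained in a diameter of the disc of $v$. The disc having this segment as its diameter lies both in the disc of $v$ and in the annulus $1\le|z|\le2$. Comparing areas,

$$\sum_v\rho_v^2\le12. \tag{1}$$

Define

$$A=\{v:l_v\le\tfrac14\sqrt{\rho_v}\},\qquad B=\{v:l_v+\rho_v\ge1-\tfrac14\sqrt{\rho_v}\}.$$

Vertices centred in the unit disc belong to $A$, and those centred beyond radius two belong to $B$. A vertex in both has $\rho_v\ge1/2$, so (1) gives $|A\cap B|\le48$.

Let $v_0,\dots,v_k$ be a link with $k\le r$, and put $t_i=\max I_{v_i}$. For $i\ge1$ we have $l_{v_i}\le t_{i-1}$, and also $\rho_{v_i}<16l_{v_i}^2$ because $v_i\notin A$. Therefore

$$t_i\le t_{i-1}+16t_{i-1}^2 .$$

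Since $t_k\ge3/4$, every $t_i$ is positive, and $1/t_i\ge1/t_{i-1}-16$. It follows that $1/t_0\le4/3+16r\le18r$. On the other hand, $v_0\in A$ gives $t_0\le\frac54\sqrt{\rho_{v_0}}$. Hence $\rho_{v_0}^2\ge(23r)^{-4}$. Reflecting $[0,1]$ gives the same bound for $v_k$, and (1) bounds the number of such vertices. ∎

### 5.2 Recursion

The next lemma is standard.

**Lemma 10.** *Let $Y,Z$ be two groups of variables with $\|p(Z\mid y)-p(Z\mid y')\|_{TV}\le1-\gamma$ for all $y,y'$. Then every function $f$ of the full configuration satisfies*

$$\operatorname{Var}f\le\frac2\gamma\big[\mathbb E\operatorname{Var}(f\mid Y)+\mathbb E\operatorname{Var}(f\mid Z)\big].$$

*Proof.* Let $P,Q$ be the conditional expectations given $Y$ and $Z$, acting on mean-zero functions. The operator $PQP$ shrinks ranges by a factor $1-\gamma$, which bounds its eigenvalues. So $\|PQ\|^2=\|PQP\|\le1-\gamma$ and $\|P+Q\|\le1+\|PQ\|\le2-\gamma/2$. For mean-zero $f$, the bracket equals $\langle f,(2I-P-Q)f\rangle$. ∎

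We now shrink the model repeatedly, losing a constant factor each time, as in [3, 18].

**Theorem 11.** *Let $p$ be an MRF on a planar graph. Let $\gamma>0$, and let $\psi\ge0$ satisfy $\sum_{r\ge1}r^8\psi(r)<\infty$ and $\psi(\infty)=0$. Suppose every conditional $q$ of $p$, on any set $U$, satisfies*

- *(a) $\operatorname{str}\ln q(x_u,x_v)\le\psi(d_{G[U]}(u,v))$ for all distinct $u,v\in U$;*
- *(b) $\|q(X_{U\setminus w}\mid x_w)-q(X_{U\setminus w}\mid x_w')\|_{TV}\le1-\gamma$ for all $w\in U$ and all $x_w,x_w'$.*

*Then $\operatorname{Var}f\le n^K\sum_i\operatorname{Var}_if$ for all $f$, where $K$ depends only on $\gamma$ and $\psi$.*

Condition (b) is automatic when row sums are bounded, with $\gamma=e^{-4\|J\|_\infty}$.

*Proof.* Let $T(m)$ be the least constant with $\operatorname{Var}f\le T(m)\sum_i\operatorname{Var}_if$ for all conditionals on at most $m$ variables. Put $\kappa=2/\gamma$. By (b) and Lemma 10,

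$$\operatorname{Var}_Uf\le\kappa\,(\operatorname{Var}_wf+\operatorname{Var}_{U\setminus w}f). \tag{2}$$

In particular $T(10)\le\kappa^{10}$.

Take a conditional on a set $U$ of size $m\ge11$, and apply Theorem 9 to $G[U]$. Put $S=A\cap B$ and $W=U\setminus(A\cup B)$. Iterating (2),

$$\operatorname{Var}_Uf\le\kappa^{48}\Big(\sum_{w\in S}\operatorname{Var}_wf+\operatorname{Var}_{U\setminus S}f\Big).$$

Now fix $x_S$. Let $L(y,z)$ be the logarithm of the joint probability of $X_{A\setminus B}=y$ and $X_{B\setminus A}=z$. Change $y$ to $y'$ and $z$ to $z'$ one coordinate at a time. This writes

$$L(y,z)-L(y,z')-L(y',z)+L(y',z')$$

as a sum, over $u\in A\setminus B$ and $v\in B\setminus A$, of second differences in $x_u$ and $x_v$ alone. In each term the rest of $A\cup B$ is fixed, so (a) applies on $W\cup\{u,v\}$. The distance from $u$ to $v$ in that graph is the length of their shortest link. By Theorem 9,

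$$\operatorname{str}L\le M:=144\sum_{r\ge1}(23r)^8\psi(r). \tag{3}$$

The conditional laws of $X_{B\setminus A}$ given any two values $y,y'$ are thus within a factor $e^{4M}$ of each other. Their total variation distance is at most $1-e^{-4M}$. Applying Lemma 10 and averaging over $x_S$,

$$\operatorname{Var}_{U\setminus S}f\le2e^{4M}\,(\operatorname{Var}_{U\setminus A}f+\operatorname{Var}_{U\setminus B}f).$$

Both sets on the right have at most $0.9m$ elements. So $T(m)\le\kappa^{48}\big(1+4e^{4M}T(\lfloor0.9m\rfloor)\big)$, and the recursion has $O(\log n)$ levels. ∎

## 6 Pairwise Decay for Admissible Models

It remains to verify (a) and (b). Throughout this section $J$ is the strength matrix of an admissible MRF on $G$, and $H$ is a subgraph of $G$.

### 6.1 Comparison with the Ferromagnet

For attractive Ising models, the following inequalities are due to Ding, Song and Sun [4]. We need them for general potentials, and the Appendix gives a proof along the same double induction.

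**Lemma 12.** *Every MRF $q$ on $H$ with strengths at most $J$ satisfies*

$$\operatorname{str}\ln q(x_u,x_v)\le\operatorname{artanh}C^H_{uv}\quad(u\ne v), \tag{4}$$

$$|\operatorname{Cov}_q(f(X_u),g(X_v))|\le\tfrac14\operatorname{range}f\cdot\operatorname{range}g\cdot C^H_{uv}. \tag{5}$$

### 6.2 Decay Towards a Face

Call a vertex set $F$ *cofacial* in $H$ if adding a new vertex adjacent to all of $F$ keeps $H$ planar. Single vertices are cofacial, and for them the next lemma is essentially the decay estimate of [12, 16]. The device of an extra crossing edge also comes from those papers. The $\ell_2$ form will be needed for vertices of large degree.

**Lemma 13.** *Let $s=\frac{\pi-2\delta}{\pi-\delta}$ and $K_1=1+(4/\delta)^{3/2}$. If $F$ is cofacial in $H$, then for every vertex $u$ and integer $r\ge0$,*

$$\Big(\sum_{v\in F:\ d_H(u,v)\ge r}(C^H_{uv})^2\Big)^{1/2}\le K_1s^r .$$

*Proof.* Let $\xi>0$ be a Perron vector of $\Phi$ on each of its irreducible blocks, and set $\alpha_{ij}=\Phi_{ij}\xi_j/(s\xi_i)$. Then $\sum_j\alpha_{ij}\le\pi/2-\delta/2$. The Taylor coefficients of $\tan$ are nonnegative, so Cauchy–Schwarz and convexity give

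$$\tan\alpha_{ij}\tan\alpha_{ji}\ge\tan^2(\Phi_{ij}/s)\ge s^{-2}\tanh^2J_{ij}.$$

Suppose $r\ge1$, and put $\eta=\delta/4$. Let $F_r$ be the set being summed over, and let $a\ge0$ be a unit vector on $F_r$. Add a vertex $w$ adjacent to $F_r$, obtaining a planar graph $H'$. By Fáry's theorem, draw $H'$ with straight non-crossing edges and no three vertices collinear. Then add the segment $uw$, which may cross other edges. Give the new edges the angles

$$\alpha_{vw}=\eta,\quad\alpha_{wv}=a_v^2\quad(v\in F_r),\qquad\alpha_{uw}=\alpha_{wu}=\eta .$$

All row sums remain below $\pi/2$.

Put $x_e=z\tanh J_e$ on $H$ and $x_{vw}=ta_v$, for complex $|z|\le1/s$ and $|t|\le\sqrt\eta$. Let $\tilde x$ be $x$ with its sign reversed on edges that cross $uw$. Write $Z^{H'}_S(x)$ for the sum of $\prod_{e\in\omega}x_e$ over edge sets of $H'$ whose set of odd-degree vertices is $S$. With weights $\tilde x$ on $H'$ and weight $y$ on $uw$, the polynomial of Theorem 4 is

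$$Z^{H'}_\emptyset(\tilde x)+y\,Z^{H'}_{\{u,w\}}(x),$$

because the reversed signs cancel the crossing signs in the second term. It is nonzero for all $|y|\le\eta$. So $Z^{H'}_{\{u,w\}}(x)/Z^{H'}_\emptyset(\tilde x)$ is holomorphic in $(z,t)$ and bounded by $1/\eta$.

By Cauchy's estimate, its $t$-derivative at $t=0$,

$$g(z)=\frac{\sum_{v\in F_r}a_vZ^H_{\{u,v\}}(x)}{Z^H_\emptyset(\tilde x)},$$

is bounded by $\eta^{-3/2}$ on $|z|\le1/s$. Each edge set in the numerator contains a path from $u$ to $F_r$, so $g$ vanishes to order at least $r$ at zero. The Schwarz lemma gives $|g(1)|\le\eta^{-3/2}s^r$.

At $z=1$ we have $|Z^H_\emptyset(\tilde x)|\le Z^H_\emptyset(x)$, and the high-temperature expansion reads $C^H_{uv}=Z^H_{\{u,v\}}(x)/Z^H_\emptyset(x)$. Hence $\sum_va_vC^H_{uv}\le\eta^{-3/2}s^r$, and we maximize over $a$. The case $r=0$ adds at most the term $C^H_{uu}=1$. ∎

### 6.3 Vertices of Large Degree

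Under a spectral norm constraint, a row sum of $J$ can be of order $\sqrt n$, so (b) needs an argument. The full correlation matrix can have large norm, as the proof of Theorem 8 shows. Its restriction to a face cannot.

**Lemma 14.** *If $F$ is cofacial in $H$, then $\|(C^H_{uv})_{u,v\in F}\|_2\le K_2:=\big(K_1\sum_{r\ge0}\sqrt{w_r}\,s^r\big)^2$.*

*Proof.* Order the vertices by Theorem 5. For $u,v>k$, spin-flip symmetry and (5) give

$$C^{H_k}_{uv}-C^{H_k}_{ku}C^{H_k}_{kv}=\operatorname{Cov}_{H_k}(\sigma_u,\sigma_v\mid\sigma_k=1)\le C^{H_k-k}_{uv}.$$

For $v\in F$, set $\Gamma_{kv}=C^{H_k}_{kv}$ if $k\le v$ and $\Gamma_{kv}=0$ otherwise. Deleting vertices in order until $k=\min(u,v)$ yields $0\le C^H_{uv}\le(\Gamma^T\Gamma)_{uv}$ on $F\times F$.

Let $\Gamma^{(r)}$ retain the entries with $d_{H_k}(k,v)=r$, so that $\Gamma=\sum_r\Gamma^{(r)}$. Each row of $\Gamma^{(r)}$ has Euclidean norm at most $K_1s^r$ by Lemma 13. Each column has at most $w_r$ nonzero entries by Theorem 5. Applying Cauchy–Schwarz in each row gives $\|\Gamma^{(r)}a\|^2\le w_rK_1^2s^{2r}\|a\|^2$. Summing the norms over $r$ completes the proof. ∎

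**Lemma 15.** *There is $\gamma=\gamma(\delta,J_{\max})>0$ such that every MRF $q$ on $H$ with strengths at most $J$ satisfies (b).*

*Proof.* Fix a vertex $w$ and two of its states $b,b'$. Put

$$Y=\sum_{j\sim w}\big[\theta^{jw}(x_j,b')-\theta^{jw}(x_j,b)\big].$$

The distributions $q_t\propto q(\cdot\mid x_w=b)e^{tY}$, for $0\le t\le1$, are MRFs on $H-w$ that interpolate between the two conditionals. The neighbours of $w$ are cofacial in $H-w$, and the $j$-th term of $Y$ has range at most $4J_{jw}$. By (5) and Lemma 14,

$$\operatorname{Var}_{q_t}Y\le4K_2\sum_jJ_{jw}^2\le M':=\pi^2K_2\big(J_{\max}/\varphi(J_{\max})\big)^2 .$$

The last step uses concavity of $\varphi$ and $\sum_j\Phi_{jw}^2\le\|\Phi\|_2^2$.

This variance is the second derivative of $\ell(t)=\ln\mathbb E_{q_0}e^{tY}$. Therefore

$$\sum_x\sqrt{q_0(x)q_1(x)}=e^{\ell(1/2)-(\ell(0)+\ell(1))/2}\ge e^{-M'/8},$$

and $\|q_0-q_1\|_{TV}\le(1-e^{-M'/4})^{1/2}$. ∎

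### 6.4 Proof of the Main Theorem

Lemma 15 gives (b). Applied to the ferromagnet itself, it also gives $C^H_{uv}\le1-\gamma$ for $u\ne v$, so $\operatorname{artanh}C^H_{uv}\le C^H_{uv}/\gamma$. Then (4) and Lemma 13 give (a) with

$$\psi(r)=K_1s^r/\gamma. \tag{6}$$

Theorem 11 now yields $\operatorname{Var}f\le n^K\sum_i\operatorname{Var}_if$. On subgraphs of the grid, (6) also yields $\operatorname{Ent}f\le K\sum_i\operatorname{Ent}_if$ (Lemma 18). Lemma 17 converts these two inequalities into the two bounds of Theorem 6. ∎

## 7 Conclusions

On planar graphs, the condition $\|\tanh J\|_2<1$ can be replaced by $\|\arctan\tanh J\|_2<\pi/2$, and no larger constant works. The projection algorithm of [17] can therefore be run unchanged, with a mixing guarantee, at any radius below $\pi/2$ on planar graphs and below $2\ln(1+\sqrt2)$ on grids.

The constants $K$ obtained here are large, so the results locate the threshold without giving practical running times. We have not treated the critical case $\|\Phi\|_2=\pi/2$. For the ball $\|\bar R\|\le c$, exactness of the radius is proved only for grids and for planar graphs of degree at most four.

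## 8 Appendix

### 8.1 Proof of the Comparison Bounds

Lemma 12 follows from a statement about two choices of univariate terms. For $h\ge0$, let $m_o$ be the mean of $\sigma_o$ in the ferromagnet on $H$ tilted by $\exp(\sum_vh_v\sigma_v)$.

**Lemma 16.** *Let $p,p'$ be MRFs on $H$ with the same edge potentials, of strengths at most $J$. Suppose $\operatorname{range}(\theta^v-\theta'^v)\le4h_v$ for all $v$. Then $\|p(X_o)-p'(X_o)\|_{TV}\le m_o$ for all $o$.*

*Proof.* Induct on the number of vertices, and then on the number of $v$ with $h_v>0$. If $h=0$ then $p=p'$. Otherwise pick $v$ with $h_v>0$.

Let $m^0$ denote the means with $h_v$ reset to zero, and $m^+$ the means given $\sigma_v=1$. Griffiths' inequality gives $m^+\ge m^0$. Since $e^{h_v\sigma_v}\propto1+(e^{2h_v}-1)\mathbf 1\{\sigma_v=1\}$,

$$m_o=(1-\lambda)m_o^0+\lambda m_o^+,\qquad\frac\lambda{1-\lambda}=(e^{2h_v}-1)\frac{1+m_v^0}2 .$$

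After adding a constant, $g=\theta^v-\theta'^v$ takes values in $[0,4h_v]$. By continuity, there is $t$ in this interval with

$$\mathbb E_pe^{-(g-t)_+}=\mathbb E_{p'}e^{-(t-g)_+}=:1-\mu .$$

Define $q=pe^{-(g-t)_+}/(1-\mu)$ and $q'=p'e^{-(t-g)_+}/(1-\mu)$. Their univariate terms at $v$ differ by a constant. By the second induction, $\|q(X_o)-q'(X_o)\|_{TV}\le m_o^0$ for every $o$, including $v$.

The remainders $p-(1-\mu)q$ and $p'-(1-\mu)q'$ have mass $\mu$. They are nonnegative combinations of the conditionals $p(\cdot\mid x_v=a)$ and $p'(\cdot\mid x_v=a')$, respectively. For any such pair, the univariate terms at $u\ne v$ differ by a function of range at most $4(h_u+J_{uv})$. By the first induction, their marginals at $o\neq v$ are within $m_o^+$. This also holds for $o=v$, since $m_v^+=1$. Thus

$$\|p(X_o)-p'(X_o)\|_{TV}\le(1-\mu)m_o^0+\mu m_o^+ .$$

It remains to show $\mu\le\lambda$. With $S=\{g>t\}$,

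$$\frac\mu{1-\mu}=\mathbb E_q\big[e^{(g-t)_+}-1\big]\le q(S)(e^{4h_v-t}-1),$$

and likewise $\frac\mu{1-\mu}\le q'(S^c)(e^t-1)$. Now $q(S)+q'(S^c)\le1+m_v^0$, and $(e^{4h_v-t}-1)(e^t-1)\le(e^{2h_v}-1)^2$. Taking the geometric mean of the two bounds gives $\frac\mu{1-\mu}\le\frac\lambda{1-\lambda}$. ∎

*Proof of Lemma 12.* For $u\ne v$, apply Lemma 16 on $H-v$ with $h_j=J_{jv}$. This gives

$$\|q(X_u\mid x_v=b)-q(X_u\mid x_v=b')\|_{TV}\le C^H_{uv}. \tag{7}$$

So $\mathbb E[f(X_u)\mid X_v]$ has range at most $C^H_{uv}\operatorname{range}f$, which is trivially true for $u=v$ as well. A covariance is at most a quarter of the product of the two ranges, and (5) follows.

For (4), let $4\ell\ge0$ be the second difference of $\ln q(x_u,x_v)$ at states $a,a',b,b'$. Restrict $x_u$ to $\{a,a'\}$ and adjust $\theta^u$ so that the log-odds of $a$ given $b$ and $b'$ are $2\ell$ and $-2\ell$. Neither operation changes $\ell$ or increases a strength. Then (7) reads $\tanh\ell\le C^H_{uv}$. ∎

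### 8.2 Proof of the Mixing Time Bounds

Put $D=4\sum_{i,j}J_{ij}$, which is at most $24nJ_{\max}$ on a planar graph. Any two conditionals $p(y_i\mid x_{-i})$ are within a factor $\exp(4\sum_jJ_{ij})$ of each other. The same holds for their averages, such as $p(y_i)$ and $p(y_i\mid y_1,\dots,y_{i-1})$.

**Lemma 17.** *Let $T\ge1$. If $\operatorname{Var}f\le T\sum_i\operatorname{Var}_if$ for all $f$, then $\tau(\epsilon)=O\big(nT(D+\ln(n/\epsilon))\big)$. If $\operatorname{Ent}f\le T\sum_i\operatorname{Ent}_if$ for all $f\ge0$, then $\tau(\epsilon)=O\big(nT\ln((n+D)/\epsilon)\big)$.*

*Proof.* After $\lceil n\ln(2n/\epsilon)\rceil$ steps, every variable has been updated, except with probability $\epsilon/2$. Fix a sequence of update sites for which this happens. The final state is $y$ exactly when the last update of each $i$ returns $y_i$. Given the past, that update does so with probability at most $\exp(4\sum_jJ_{ij})\,p(y_i\mid y_1,\dots,y_{i-1})$. So the resulting law is at most $e^Dp$.

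Its $\chi^2$-divergence from $p$ is then at most $e^D$, and its KL-divergence is at most $D$. By convexity, the respective hypothesis contracts the respective divergence by $1-1/(nT)$ at each further step. Cauchy–Schwarz or Pinsker's inequality finishes the proof. ∎

The next argument is that of Cesi [1]. We repeat it to check that the constants do not depend on the alphabets or the univariate terms.

**Lemma 18.** *Admissible MRFs on subgraphs of $\mathbb Z^2$ satisfy $\operatorname{Ent}f\le K\sum_i\operatorname{Ent}_if$, with $K=K(\delta,J_{\max})$.*

*Proof.* Suppose disjoint sets $A,B$ satisfy $\big|\frac{p(x_A,x_B)}{p(x_A)p(x_B)}-1\big|\le\eta$. Let $f>0$ have mean one, and put $f_A=\mathbb E[f\mid X_A]$ and $f_B=\mathbb E[f\mid X_B]$. By the inequalities of Jensen and Pinsker,

$$\operatorname{Ent}f_A+\operatorname{Ent}f_B-\operatorname{Ent}f\le\ln\mathbb Ef_Af_B\le\eta\,\|f_A-1\|_1\|f_B-1\|_1\le2\eta\operatorname{Ent}f .$$

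Equivalently,

$$(1-2\eta)\operatorname{Ent}f\le\operatorname{Ent}_{V\setminus A}f+\operatorname{Ent}_{V\setminus B}f. \tag{8}$$

Let $\ell_k=(3/2)^{k/2}$. Let $T_k$ be the best constant for admissible models contained in an $\ell_k\times\ell_{k+1}$ rectangle of either orientation. Each $T_k$ is finite. Indeed, $p$ is within a factor $e^D$ of the product of its marginals, so the Holley–Stroock perturbation argument gives the constant $e^{2D}$.

Now take a model in $[0,\frac32\ell_k]\times[0,\ell_{k+1}]$. Divide $(\ell_k/2,\ell_k]$ into $N_k=\lfloor\sqrt{\ell_k}\rfloor$ equal half-open intervals. For each interval, let $A$ and $B$ be the vertices to its left and right. The telescoping used for (3), with (6), shows that (8) holds with $\eta_k=O(\ell_k^4s^{\sqrt{\ell_k}/2})$ for large $k$.

Both $V\setminus A$ and $V\setminus B$ fit in rectangles of the previous size. Each vertex lies in both for at most one interval. Averaging (8) over the intervals gives

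$$T_{k+1}\le\frac{1+1/N_k}{1-2\eta_k}\,T_k$$

for large $k$, and the product of these factors converges. ∎

### 8.3 Proof of the Lower Bounds

We use $\tau(1/4)\ge(t_{\rm rel}-1)\ln2$, where $t_{\rm rel}$ is the inverse spectral gap [14]. The critical coupling of $\mathbb Z^2$ is $\beta_c=\frac12\ln(1+\sqrt2)$. It satisfies $4\beta_c=c_4$ and $4\varphi(\beta_c)=\pi/2$.

*Proof of Theorem 8, part 1.* Take the zero-field Ising model with coupling $\beta$ slightly above $\beta_c$ and free boundary. In both norms, $\|\bar R\|\le4\beta\le c$ and $\|\Phi\|\le4\varphi(\beta)\le a$. For every $\beta>\beta_c$, the spectral gap on the $N\times N$ grid is $e^{-\Theta(N)}$ by [2]. ∎

*Proof of Theorem 8, part 2.* For small $\delta$, define $\beta$ by $4\varphi(\beta)=\pi/2-2\delta$. Then $\beta_c-\beta=\Theta(\delta)$, and $\tanh\beta\ge\varphi(\beta)\ge1/3$.

On $\mathbb Z^2$ with origin $o$, the susceptibility is $\sum_vC_{ov}=(\beta_c-\beta)^{-7/4+o(1)}$ [6, 20]. By Lemma 13 applied to growing boxes, vertices beyond distance $\delta^{-1}\ln^2(1/\delta)$ contribute $o(1)$ to this sum. Cauchy–Schwarz then gives $\sum_vC_{ov}^2\ge\delta^{-3/2+o(1)}$.

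Let $H$ be a large box centred at $o$, with one edge $e$ at $o$ deleted. The deletion lowers each correlation by at most a factor of ten. To see this, use the high-temperature expansion, and take the symmetric difference of each edge set containing $e$ with a fixed unit square through $e$. This map is injective, removes $e$, and loses at most a factor $\tanh^{-2}\beta\le9$ in weight. The denominator $Z_\emptyset$ only decreases under the deletion. We can therefore fix $\delta$, and then $H$, so that

$$\frac\delta3\sum_v(C^H_{ov})^2\ge4 . \tag{9}$$

Start with one copy of $H$. For $k$ generations, join each vertex of each newest copy to the origin of a fresh copy, using an attractive edge of angle $\sqrt{\delta/3}$. The new edges are bridges, so the graph is planar. It has maximum degree five and $n\le|H|^{k+2}$ vertices.

On each bridge, set $\alpha=\delta$ at the parent end and $\alpha=1/3$ at the child end. On all other edges, set $\alpha=\varphi(\beta)$ at both ends. Every row sum of $\alpha$ is at most $\pi/2-\delta$, and $2\Phi_{ij}y_iy_j\le\alpha_{ij}y_i^2+\alpha_{ji}y_j^2$ for all $y$. So $\|\Phi\|_2\le\pi/2-\delta$, and the model is admissible.

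Correlations multiply across cut vertices, and each bridge has $\tanh^2J\ge\delta/3$. By (9), the squared correlations between the first origin and the origins of generation $k$ sum to at least $4^k$. Hence the correlation matrix has $\|C\|_2\ge2^k$.

For a unit top eigenvector $y$, the function $f=y\cdot\sigma$ has $\operatorname{Var}f\ge2^k$ and $\sum_i\operatorname{Var}_if\le1$. Thus $t_{\rm rel}\ge n2^k$, and $\tau(1/4)\ge n^{1+\zeta}$ for a fixed $\zeta>0$ and all large $k$. ∎
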